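# On the Mistake Bound of the Higher-Order Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the mistake bound of Brotto, Gentile and Vitale for the Higher-order Perceptron algorithm. The proof expands one squared distance and sums the result over the mistakes. Under the original hypotheses it also gives a sharper bound, namely the standard Perceptron bound for the transformed sequence multiplied by a single factor $\alpha$. When that sequence is separable with margin $\gamma$, this replaces $\alpha^2/\gamma^2$ by $\alpha/\gamma^2$.

## 1 Introduction and preliminaries

The Higher-order Perceptron of Brotto, Gentile and Vitale [3] is an on-line linear classifier which corrects the usual Perceptron vector by a matrix built from earlier mistakes. Theorem 1 of [3] bounds its mistakes in terms of the hinge loss of any fixed classifier on a transformed sequence of examples. The proof given there, the only one we know of, follows Novikoff's scheme [8] (see [7] for short modern versions for the standard Perceptron). It estimates a norm from above, estimates the same norm from below, and solves the resulting quadratic inequality.

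This note makes two contributions. The first is a proof that needs only one estimate. The second is a better dependence on the parameter of the algorithm, which the same proof gives with no extra work.

The tools are not new. The identity which turns a higher-order update into a Perceptron step of variable length comes from [3], as does the remark that the matrices involved are contractions. We reprove both. Measuring progress by the squared distance to a multiple of the target is the idea of Ridgway's proof of Perceptron convergence [9], presented by Block and Levin [2] (see also [4]). The closest recent work is by Bauschke and Tung [1, Proposition 2.1], who use this idea with variable step sizes on strictly feasible problems, the counterpart of zero hinge loss. Distance arguments with hinge losses, including a scale that is tuned only in the analysis, are standard in on-line learning (e.g., [6, 10]). What we add is their application to the algorithm of [3]. No cited result is used in the proof.

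**Learning protocol and notation.** The learner processes an arbitrary sequence $\mathcal S=(\boldsymbol x_1,y_1),\dots,(\boldsymbol x_T,y_T)$, where $\boldsymbol x_t\in\mathbb R^n$ has Euclidean norm $\|\boldsymbol x_t\|=1$ and $y_t\in\{-1,+1\}$. At trial $t$ it sees $\boldsymbol x_t$, outputs $\widehat y_t\in\{-1,+1\}$, and is then told $y_t$. A *mistake* is a trial with $\widehat y_t\ne y_t$. We write $m$ for the number of mistakes and $t(1)<\dots<t(m)$ for the trials at which they occur.

## 2 The Higher-order Perceptron algorithm

Figure 1 recalls the algorithm.¹ Its state after $k$ mistakes consists of a vector $\boldsymbol v_k$ and a matrix $B_k$. The parameter $\rho_k$ may be chosen when the $k$-th mistake occurs, and $\mathrm{SGN}(0)$ may be either sign.

> **Parameters:** $\rho_1,\rho_2,\ldots\in[0,1)$.
>
> **Start** with $B_0=I$, $\boldsymbol v_0=\boldsymbol 0$, $k=1$.
>
> **For** $t=1,\dots,T$:
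>
> 1. Receive $\boldsymbol x_t$ and output $\widehat y_t=\mathrm{SGN}\big((B_{k-1}\boldsymbol x_t)^\top B_{k-1}\boldsymbol v_{k-1}\big)$.
> 2. Receive $y_t$. If $y_t\neq\widehat y_t$, set
> $$\boldsymbol v_k=\boldsymbol v_{k-1}+y_t\boldsymbol x_t,\qquad B_k=B_{k-1}(I-\rho_k\boldsymbol x_t\boldsymbol x_t^\top),$$
> and increase $k$ by one.

Figure 1: The algorithm of [3], with the Euclidean norm.

## 3 Analysis

As in [3], a comparison vector $\boldsymbol u$ is evaluated on the transformed sequence $\tilde{\mathcal S}=\big((B_{k-1}\boldsymbol x_{t(k)},\,y_{t(k)})\big)_{k=1}^m$. Its cumulative hinge loss at margin $\gamma$ is

$$
D_\gamma(\boldsymbol u;\tilde{\mathcal S})=\sum_{k=1}^m\ell_k,\qquad
\ell_k=\max\{0,\ \gamma-y_{t(k)}\boldsymbol u^\top B_{k-1}\boldsymbol x_{t(k)}\}.\tag{1}
$$

The hypotheses below are those of [3, Theorem 1], and (3) is the conclusion of that theorem.

**Theorem 1** *Fix $c\in(0,1]$ and put $\alpha=(2-c)/c$. Suppose that a run of the algorithm in Figure 1 has*

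$$0\le\rho_k\le\frac{1-c}{1+|\boldsymbol v_{k-1}^\top\boldsymbol x_{t(k)}|}\qquad(k=1,\dots,m).$$

*Then for every $\gamma>0$ and every unit vector $\boldsymbol u\in\mathbb R^n$, writing $D=D_\gamma(\boldsymbol u;\tilde{\mathcal S})$, we have*

$$
m\le\frac{\alpha}{\gamma}\left(D+\frac1{2\gamma}+\sqrt{\frac D\gamma+\frac1{4\gamma^2}}\right).\tag{2}
$$

*In particular, since $\alpha\ge1$,*

$$
m\le\alpha\frac D\gamma+\frac{\alpha^2}{2\gamma^2}+\frac\alpha\gamma\sqrt{\alpha\frac D\gamma+\frac{\alpha^2}{4\gamma^2}}.\tag{3}
$$

*Proof.* Let $s>0$, and put $\lambda=s+\frac1{2\gamma}$ and $\boldsymbol e_k=\frac{1}{2-c}B_k\boldsymbol v_k-\lambda\boldsymbol u$.

Let $(\boldsymbol x,y)$ be the example causing the $k$-th mistake, and let $\boldsymbol z=yB_{k-1}\boldsymbol x$. The update gives

$$
B_k\boldsymbol v_k=B_{k-1}\boldsymbol v_k-\rho_k(\boldsymbol x^\top\boldsymbol v_k)B_{k-1}\boldsymbol x
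=B_{k-1}\boldsymbol v_{k-1}+(1-\rho_k\,y\,\boldsymbol x^\top\boldsymbol v_k)\,\boldsymbol z.\tag{4}
$$

Since $\rho_k|\boldsymbol x^\top\boldsymbol v_k|\le\rho_k(|\boldsymbol x^\top\boldsymbol v_{k-1}|+1)\le1-c$, the coefficient of $\boldsymbol z$ lies in $[c,2-c]$. Thus $\boldsymbol e_k=\boldsymbol e_{k-1}+\eta_k\boldsymbol z$ with $1/\alpha\le\eta_k\le1$.

Each factor of $B_{k-1}$ scales one direction by a number in $(0,1]$ and fixes its orthogonal complement, so $\|\boldsymbol z\|\le1$. The mistake gives $\boldsymbol z^\top B_{k-1}\boldsymbol v_{k-1}\le0$, so $\boldsymbol z^\top\boldsymbol e_{k-1}\le-\lambda\boldsymbol u^\top\boldsymbol z\le\lambda(\ell_k-\gamma)$. Using $2\lambda\gamma-1=2\gamma s$, we obtain

$$
\|\boldsymbol e_k\|^2-\|\boldsymbol e_{k-1}\|^2
=\eta_k\big(2\boldsymbol z^\top\boldsymbol e_{k-1}+\eta_k\|\boldsymbol z\|^2\big)
\le\eta_k(2\lambda\ell_k-2\gamma s)
\le2\lambda\ell_k-\frac{2\gamma s}{\alpha}.\tag{5}
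$$

Summing over $k$, with $\|\boldsymbol e_0\|^2=\lambda^2$ and $\|\boldsymbol e_m\|^2\ge0$, yields

$$
\frac{\gamma m}{\alpha}\le\frac{\lambda^2+2\lambda D}{2s}
=D+\frac1{2\gamma}+\frac s2+\frac1{2s}\left(\frac D\gamma+\frac1{4\gamma^2}\right).
$$

For $s=\sqrt{D/\gamma+1/(4\gamma^2)}$ this is (2). $\square$

**Comparison with the earlier proof.** Both proofs use identity (4) and the bound $\|\boldsymbol z\|\le1$. From there, [3] runs two recursions, one for $\|B_k\boldsymbol v_k\|^2$ and one for $\boldsymbol u^\top B_k\boldsymbol v_k$. It links them by the Cauchy–Schwarz inequality and is left with a quadratic inequality in $\sqrt m$ to solve. Here the single recursion (5) gives an inequality that is linear in $m$, and one substitution finishes the proof. Also, writing the coefficient in (4) through $\boldsymbol v_k$ shows at once that it is within $1-c$ of $1$, so the cases in [3] on the sign of $y\,\boldsymbol x^\top\boldsymbol v_{k-1}$ are not needed.

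Inequality (5) also explains the sharper constant. In [3] the same step length is replaced by its largest value $2-c$ in the norm recursion and by its smallest value $c$ in the margin term. In (5) the step length is a common factor of both contributions, and it is replaced by its smallest value only after they have been combined.

As a result, (2) is exactly $\alpha$ times the hinge-loss bound for the standard Perceptron (e.g., [5]), evaluated on $\tilde{\mathcal S}$. It coincides with (3) when $c=1$, where the algorithm is the standard Perceptron, and is strictly smaller for every $c<1$. For $D=0$ the two bounds are $\alpha/\gamma^2$ and $\alpha^2/\gamma^2$.²

## Footnotes

¹ A $p$-norm variant is also described in [3]. The theorem there is stated and proved for $p=2$, and we treat the same case.

² The experiments in [3] use $\rho_k=b/k$ with a constant $b\in[0,1)$. Since $\|\boldsymbol v_{k-1}\|\le k-1$, the hypothesis of Theorem 1 then holds with $c=1-b$. For $b=0.8$ we have $\alpha=9$, so at $D=0$ the bound falls from $81/\gamma^2$ to $9/\gamma^2$.
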